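# On Choosing the Bandwidth by Distortion: Analysis and counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng, Jordan and Weiss proved that well-clustered data have a spectral embedding concentrated near $k$ orthogonal vectors, and proposed choosing the Gaussian bandwidth that makes the embedding most concentrated. We show that their theorem has no converse of the kind this rule needs. Take $n$ samples from any continuous positive density $p$ on a cube of dimension $l\ge2$, and fix $k\ge2$. If the candidates include one non-random bandwidth below $c\,(np_{\min})^{-1/l}(\log n)^{1/l-1/2}$, then with high probability the rule puts all but $o(n)$ points in one cluster, whatever the other candidates are. In the plane, this can happen with well-separated clusters and an arbitrarily large expected degree. We also determine the zero-bandwidth limit of the algorithm for generic point sets with at least $k$ mutual nearest-neighbor pairs. It always has zero distortion, and it can differ from single linkage.

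## 1 Introduction

Spectral clustering of points in $\mathbb R^l$ requires a bandwidth $\sigma$, and there are usually no labels with which to choose it. Ng, Jordan and Weiss [11] derived a choice from their analysis. Their Theorem 2 says that if the clusters are cohesive and weakly linked, the normalized rows of the eigenvector matrix gather around $k$ orthogonal vectors. They therefore select the bandwidth at which these rows have the least K-means distortion. This uses the theorem backwards, treating a concentrated embedding as evidence of a good clustering.

The forward direction has since been developed considerably. There are consistency theorems for fixed and for shrinking bandwidths [15, 4], a description of the embedding for overlapping mixtures [14], and guarantees for well-clustered graphs [10, 8]. Less is known about the backward direction. Zelnik-Manor and Perona [17] note that the search range must be set by hand. Schiebinger et al. [14] caution against shrinking the bandwidth indefinitely. Hofmeyr [5] gives conditions under which spectral clustering tends to the maximum-margin (single-linkage) partition as $\sigma\to0$. These results do not say which bandwidth wins the comparison of distortions. That requires a lower bound on the distortion of every useful partition, at all bandwidths at once.

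Here we prove such a bound for samples from a continuous positive density on a cube of dimension at least two. We also show that, below a bandwidth whose order we determine, a useless partition beats the bound. For such data, sufficiently small distortion certifies that the clustering is trivial.

## 2 Algorithm

Given points $s_1,\dots,s_n\in\mathbb R^l$, an integer $k\ge2$ and a set of candidate bandwidths, the method of [11] is as follows.

1. For each candidate $\sigma$, put $\beta=1/(2\sigma^2)$ and $w_{uv}=\|s_u-s_v\|^2$. Set $A_{uv}=e^{-\beta w_{uv}}$ for $u\ne v$, and $A_{uu}=0$.
2. Let $d_u=\sum_vA_{uv}$, $D=\operatorname{diag}(d_u)$ and $L=D^{-1/2}AD^{-1/2}$.
3. Let the columns of $X\in\mathbb R^{n\times k}$ be orthonormal eigenvectors for the largest eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_k$ of $L$.
4. Normalize the rows: $y_u=X_u/\|X_u\|$.
5. Find a partition into nonempty parts $T_1,\dots,T_k$ that minimizes the *distortion* $J=\sum_i\sum_{u\in T_i}\|y_u-\bar y_i\|^2$, where $\bar y_i$ is the mean over $T_i$.
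6. Return the partition from the candidate with least distortion.

Note that $J$ is a sum over the points and is not divided by $n$. Arithmetic is exact, and our results hold for any choice of eigenvectors.

We use the following notation. Put $\mu=1-\lambda_k$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, $P=D^{-1}A$, $V=\sum_ud_u$ and $\pi_u=d_u/V$. Define
$$F(u)=(f_1(u),\dots,f_k(u))=X_u/\sqrt{\pi_u}.$$
The $f_i$ are eigenfunctions of $P$, orthonormal in $L^2(\pi)$, and we may take $f_1\equiv1$. For nonzero vectors,
$$\left\|\frac{x}{\|x\|}-\frac{x'}{\|x'\|}\right\|\le\frac{2\|x-x'\|}{\|x'\|},\qquad\text{so}\qquad \|y_u-y_v\|\le2\|F(u)-F(v)\|.\tag{1}$$
Write $\operatorname{vol}(U)=\sum_{u\in U}d_u$ and $\operatorname{cut}(U)=\sum_{u\in U,v\notin U}A_{uv}$. Any disjoint nonempty sets $U_1,\dots,U_k$ satisfy [6, Lemma 2.1]
$$\mu\le2\max_i\operatorname{cut}(U_i)/\operatorname{vol}(U_i).\tag{2}$$

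## 3 Analysis of the selection rule

### 3.1 What small distortion implies

Right angles between the embedded clusters might seem to be evidence beyond small distortion. In fact they follow from it.

**Lemma 1** *Suppose a partition has distortion $J\le1/(64k)$. Then there are orthonormal $r_1,\dots,r_k$ with $\|y_u-r_i\|\le4\sqrt J$ for all $i$ and $u\in T_i$. Moreover, if $u$ and $v$ lie in different parts, then*
$$L_{uv}\le\mu+12\sqrt{kJ}.\tag{3}$$

*Proof.* Let $\rho_u=\|X_u\|\in(0,1]$, and let $z_i\in\mathbb R^n$ equal $\rho$ on $T_i$ and zero elsewhere. Then $\|X-\sum_iz_i\bar y_i^T\|_F\le\sqrt J$. The $z_i$ are orthogonal, so the matrix with rows $\|z_i\|\bar y_i$ has all its singular values within $\sqrt J$ of $1$. It is therefore within $\sqrt J$, in operator norm, of an orthogonal matrix, whose rows we call $r_i$. By (1), $\bar y_i/\|\bar y_i\|$ is within $2\sqrt J$ of $r_i$ and of each $y_u$ with $u\in T_i$. This proves the first claim.

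Put $e=4\sqrt J$. The eigenvector equation reads $\sum_vL_{uv}\rho_vy_v=\rho_u\Lambda y_u$. Since $e\sqrt k\le1/2$, its inner product with $\sum_ir_i$ gives $\sum_vL_{uv}\rho_v\le2\sqrt k\rho_u$. If $v\in T_j$ and $u\notin T_j$, its inner product with $r_j$ then gives
$$L_{uv}\rho_v\le(\mu+e+2\sqrt k\,e)\rho_u.$$
By symmetry we may assume $\rho_u\le\rho_v$, and (3) follows. ∎

### 3.2 The "frozen" case

We first fix the points and let $\sigma\to0$. The random walk with transition matrix $P$ then almost always steps to a nearest neighbor. It becomes trapped at *mutual pairs*, which consist of two points that are each other's nearest neighbor. The leading eigenvectors describe the $k$ traps that are hardest to leave.

**Assumption B1.** The numbers $w_{uv}$, $u<v$, are linearly independent over $\mathbb Q$.

Almost every point set satisfies B1. Indeed, the monomial $s_{u1}s_{v1}$ occurs only in $w_{uv}$, so each nontrivial rational combination is a nonzero polynomial.

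**Assumption B2.** There are at least $k$ mutual pairs.

Neither assumption asks for any separation between clusters.

To locate the traps, let $a_u=\min_{v\ne u}w_{uv}$. Let $b(u,v)$ be the minimum, over paths from $u$ to $v$, of the largest $w$ on the path. Put $b(u,u)=0$ and $b(u,W)=\min_{v\in W}b(u,v)$. Choose $m_1$ to minimize $a_u$. Given $W_{i-1}=\{m_1,\dots,m_{i-1}\}$, choose $m_i$ to attain
$$H_i=\max_{u\notin W_{i-1}}\big(b(u,W_{i-1})-a_u\big),$$
breaking ties arbitrarily.

A *rooted forest* is a spanning forest with $k$ trees, each containing one of $m_1,\dots,m_k$. Let $t_i(u)$ be the least total $w$-weight of a rooted forest that joins $u$ to $m_i$, or $\infty$ if there is none. Define
$$T_i^0=\{u:\ i\text{ minimizes }t_j(u)-a_{m_j}/2\text{ over }1\le j\le k\}.\tag{4}$$
The term $a_{m_j}/2$ appears because a trap of small volume has a long vector $F(m_j)$. Such a trap can determine the direction of $F(u)$ even when the walk from $u$ rarely reaches it.

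**Proposition 2** *Under B1 and B2, the sets $T_i^0$ form a partition, and Step 5 returns it for all sufficiently small $\sigma$. Its distortion is $O(e^{-\gamma/\sigma^2})$, for some $\gamma>0$ depending on the points.*

*Further, fix any sequence of bandwidths tending to zero. For almost every point set satisfying B2, the algorithm run on the first $N$ of them returns this partition for all large $N$.*

The proof is in Appendix A. By Lemma 1, the orthogonal configuration that [11] derives for infinitely separated clusters arises in the limit for all of these point sets.

### 3.3 The sampled case

Proposition 2 does not say how small $\sigma$ must be, or whether the resulting partition is bad. We now answer both questions for random data.

**Assumption B3.** The points are independent samples from a continuous, strictly positive density $p$ on $Q=[0,1]^l$, where $l\ge2$.

This allows any number of pronounced clusters, provided that there is some background noise. We hold $p,l,k$ fixed, and "w.h.p." means with probability tending to one as $n\to\infty$. Set
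$$\sigma_*=(np_{\min})^{-1/l}(\log n)^{1/l-1/2},\qquad\nu=\frac1{8l}.$$
Call a partition *tight* at $\sigma$ if its distortion is at most $n^{-1+\nu}$. By Lemma 1, every row is then within $4n^{-(1-\nu)/2}$ of one of $k$ orthonormal vectors.

**Theorem 3** *Assume B3. There are $c_1,c_2>0$ depending only on $l$, and $c_3>0$ depending on $l$ and $p$, with the following properties.*

*(a) Let $\sigma_n\le c_1\sigma_*$ be any non-random sequence of bandwidths. W.h.p. the partition found at $\sigma_n$ is tight, and one of its parts contains all but $O(\log n)$ points.*

*(b) W.h.p., simultaneously for all $\sigma>0$, every tight partition has a part with at least $n-n^{1-c_3}$ points.*

*(c) W.h.p., no partition is tight at any $\sigma\ge c_2\sigma_*$.*

The proof is in Appendix B. Part (b) is the lower bound: a partition without a dominant part has distortion above $n^{-1+\nu}$ at every bandwidth. Parts (a) and (c) show that $\sigma_*$ is the exact order at which tight partitions appear.

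Any partition that does at least as well as the one in (a) is tight, so (b) applies to it. This gives our main conclusion.

**Corollary 4** *Assume B3. Suppose the candidate set contains, w.h.p., a non-random $\sigma_n\le c_1\sigma_*$. The other candidates may be arbitrary and may depend on the data. Then w.h.p. every candidate whose distortion is at most that of $\sigma_n$ yields a cluster with at least $n-n^{1-c_3}$ points. In particular, this holds for the candidate selected in Step 6.*

The corollary covers a search over the interval between the smallest and largest interpoint distances, since the smallest is $o(\sigma_*)$ w.h.p. (see B.2).

It also covers the implementation in [11], which runs K-means once from seeds chosen greedily to be nearly orthogonal. At $\sigma_n$, Lemma 1 shows that this takes one seed from each part of the optimal partition, and so returns that partition. At the other candidates, (b) applies to whatever partition is returned.

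## 4 Examples

**Five points on a line.** Take $k=2$ and the points $-0.1,\ 0,\ 1,\ 2.2,\ 3.3$, perturbed slightly so that B1 holds. We may place $m_1$ at $0$ and $m_2$ at $2.2$. For the point at $1$, the two scores in (4) are $2.22-0.005$ and $2.66-0.605$, and the second is smaller. The limit is therefore
$$\{-0.1,\ 0\},\qquad\{1,\ 2.2,\ 3.3\}.$$
Its distortion tends to zero, but the ratio $\operatorname{cut}/\operatorname{vol}$ of its second part tends to $1$, the worst possible value. Single linkage cuts between $1$ and $2.2$ instead, and both of its ratios tend to zero.

**Separated clusters in the plane.** When $l=2$, the logarithm disappears and $\sigma_*=(np_{\min})^{-1/2}$. A fainter background thus enlarges the range of bandwidths that defeat the rule.

**Proposition 5** *Let $l=2$, $k\ge2$ and $\varepsilon,M>0$. There are a fixed bandwidth $\sigma_0$ and a density satisfying B3, made of $k$ equally weighted bumps with disjoint supports and a uniform background, such that w.h.p.:*

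1. *at $\sigma_0$, all but $\varepsilon n$ points are clustered according to their bump;*
2. *if the candidates include $M/\sqrt n$, the selected partition has a part with $n-o(n)$ points.*

*Proof.* Fix distinct interior centers for the bumps and a small $\zeta>0$. Let the columns of $Z$ be the unit-length indicator vectors of the points drawn from each bump. First choose $\sigma_0$ so that the affinities between centers are sufficiently small. Then choose the bump radius and the background weight $b_0$ sufficiently small.

Affinities between distinct bump points are now as close as we like to $1$ within a bump, and to $0$ across bumps. All entries of $L$ are $O_{\sigma_0}(1/n)$, so background rows and columns contribute $O_{\sigma_0}(b_0)$ to the squared Frobenius norm. Thus we can ensure that $\|L-ZZ^T\|_F\le\zeta$ w.h.p.

The Davis–Kahan theorem, in the form of [16, Theorem 2], gives an orthogonal matrix $O$ with $\|X-ZO\|_F\le2^{3/2}\zeta$. By (1), the $y_u$ have total squared distance $O((\zeta^2+b_0)n)$ from the corresponding rows of $O$, where background points are assigned arbitrarily. The optimal distortion is no larger. Hence all but $O((\zeta^2+b_0)n)$ points have their centroid within $1/2$ of the corresponding row of $O$. For small $\zeta$ and $b_0$, this matches the $k$ centroids to the $k$ bumps and proves the first claim.

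For the second, also require $b_0\le(c_1/M)^2$ and apply Corollary 4. ∎

At bandwidth $M/\sqrt n$, the expected degree of a point tends to $2\pi M^2\int p^2\ge2\pi M^2$. So no fixed lower bound on the expected degree makes the rule safe.

## 5 Discussion

The description of slow modes by traps and hitting probabilities comes from the theory of metastability [1], and Cameron [2] computes it from a minimum spanning tree. Proposition 2 also needs relative error bounds, because row normalization can magnify an exponentially small hitting probability. Compared with [5], it requires no separation condition, and it identifies a limit that can differ from the maximum-margin partition.

Localization of eigenvectors on small, weakly attached sets is known for sparse random graphs [18] and random conductance models [3]. Our geometric estimates follow Penrose's approach to the connectivity of random geometric graphs [12, 13]. To our knowledge, the comparison of distortions in Theorem 3, and the resulting inconsistency of the rule, are new.

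Our constants are not optimized. Theorem 3 does not cover $l=1$ or densities that vanish between clusters, and it does not conflict with good results on a well-chosen search range. Whether the rule is reliable when all candidates lie well above $\sigma_*$ is not settled here.

## Appendix A: Proof of Proposition 2

Implied constants in this appendix depend on the points, but not on $\beta$. Write $W=W_k$.

**The traps.** The $H_i$ are nonnegative and nonincreasing. By B2, $W_{k-1}$ misses some mutual pair. Every edge leaving that pair is longer than the edge inside it, so $H_k>0$.

If $H_{k+1}=H_k$, then B1 forces $a_{m_{k+1}}$ and $a_{m_k}$ to be the weight of the same edge. That edge joins $m_{k+1}$ to $m_k$, which gives $H_{k+1}=0$, a contradiction. Hence $H_{k+1}<H_k$.

Next, for $i\le k$,
$$a_u<a_{m_i}\quad\Longrightarrow\quad b(u,m_i)\ge a_{m_i}+H_k.\tag{5}$$
The hypothesis forces $i\ge2$. If the conclusion failed, then $b(u,m_i)<b(m_i,W_{i-1})$. Since $b$ is an ultrametric, we would have $b(u,W_{i-1})\ge b(m_i,W_{i-1})$, and $u$ would have been preferred to $m_i$.

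By (5) and the definition of the $H_i$, we have $b(m_i,m_j)\ge\max(a_{m_i},a_{m_j})+H_k$ for $i<j\le k$. So the sets
$$U_i=\{u:b(u,m_i)<a_{m_i}+H_k\}$$
are disjoint. They satisfy $\operatorname{cut}(U_i)\le n^2e^{-\beta H_k}d_{m_i}$, and (2) gives $\mu=O(e^{-\beta H_k})$.

**A relative error bound.** Let $h_i(u)$ be the probability that the walk from $u$ first meets $W$ at $m_i$. Let $N_{uv}$ be its expected number of visits to $v$ before meeting $W$. We use three standard facts about networks [7, Chapters 2 and 4].

- $N_{vv}/d_v$ is the effective resistance from $v$ to $W$. It is at most the sum of the reciprocal affinities along any path from $v$ to $W$.
- If $v\in U$ and $u\notin U$, the walk from $u$ reaches $v$ before returning to $u$ with probability at most $\operatorname{cut}(U)/d_u$.
- If a rooted forest is drawn with probability proportional to the product of its affinities, it joins $u$ to $m_i$ with probability $h_i(u)$.

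The first fact gives $\tau:=\sum_{v\notin W}N_{vv}=O(e^{\beta H_{k+1}})$. Thus $\mu\tau$ is exponentially small in $\beta$.

Solving the eigenvector equation off $W$ gives
$$F(u)=\sum_ih_i(u)F(m_i)+\sum_{v\notin W}N_{uv}(I-\Lambda)F(v).$$
Put $\psi(u)=\sum_ih_i(u)\|F(m_i)\|$. The walk from $u$ visits $v$ before $W$ with probability $N_{uv}/N_{vv}$, so $N_{uv}\psi(v)\le N_{vv}\psi(u)$. The number $B=\max_u\|F(u)\|/\psi(u)$ therefore satisfies $B\le1+\mu\tau B$. For large $\beta$ we get $B\le2$, and hence
$$\Big\|F(u)-\sum_ih_i(u)F(m_i)\Big\|\le2\mu\tau\,\psi(u).\tag{6}$$

**The lengths of the $F(m_i)$.** We claim that $E_{ui}=h_i(u)\sqrt{d_u/d_{m_i}}$ is bounded. This is immediate if $u\in W$ or $a_u\ge a_{m_i}$. Otherwise $u\notin U_i$, by (5). Decomposing at the last visit to $u$ and using the second fact gives
$$d_uh_i(u)\le N_{uu}\operatorname{cut}(U_i)=O(d_{m_i}),$$
which proves the claim.

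Let $X_W$ be the $k\times k$ matrix with rows $X_{m_i}$. By (6), $X=EX_W+o(1)$. Since $X$ has orthonormal columns and $E$ is bounded, the least singular value of $X_W$ is bounded below. So $\|X_{m_i}\|\asymp1$, which means $\|F(m_i)\|\asymp\sqrt V e^{\beta a_{m_i}/2}$.

**The limit.** By the third fact, up to a factor independent of $i$,
$$h_i(u)\|F(m_i)\|\asymp\exp\big(-\beta(t_i(u)-a_{m_i}/2)\big).$$
The nearest-neighbor edges of $m_1,\dots,m_k$ are distinct, because $H_k>0$. In a tie $2t_i(u)-a_{m_i}=2t_j(u)-a_{m_j}$ between finite scores, the nearest-neighbor edge of $m_i$ would have an odd coefficient, contrary to B1. So (4) defines a partition, with $m_i\in T_i^0$.

For $u\in T_i^0$, the $i$-th term of $\psi(u)$ exceeds the others by an exponential factor. By (6) and (1), $\|y_u-y_{m_i}\|$ is exponentially small, and so is the distortion. Lemma 1, applied to this partition and to an optimal one, shows that the two coincide for large $\beta$.

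**The last assertion.** It suffices to show that, for fixed $\sigma$, almost every point set has positive distortion. The selected index must then tend to infinity with $N$.

If $J=0$, then $F(u)=y_u/y_{u1}$ is constant on each part. The indicators of the parts then span the same $P$-invariant space as $f_1,\dots,f_k$. As $n\ge2k$, some part $T$ contains two points $u,v$, and
$$(P1_T)(u)=(P1_T)(v).$$
Both sides are real-analytic in the coordinates of the points. Place all points at the origin except $v$, and let $x<1$ be the affinity of $v$ to the others. The two sides become $(|T|-2+x)/(n-2+x)$ and $(|T|-1)/(n-1)$, which differ. Hence each of these finitely many equations holds only on a null set. ∎

## Appendix B: Proof of Theorem 3

Unnamed constants $c,C$ may depend on $p,l,k$ and other fixed parameters, but never on $n$ or $\sigma$.

### B.1 Geometry of the sample

Let $\theta$ be the volume of the unit ball. Let $p_j$ be the minimum of $p$ over the faces of $Q$ of codimension $j$, so that $p_0=p_{\min}$. Define the connectivity radius $R$ (cf. [13]) by
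$$n\theta R^l=\log n\cdot\max_{0\le j<l}\frac{2^j(1-j/l)}{p_j}.$$
Then $R/\sqrt{\log n}$ and $\sigma_*$ agree up to factors depending only on $l$. For $0\le j\le l$, put $e_j=2^{-j}p_jn\theta R^l/\log n$. These constants are positive and satisfy $e_j\ge1-j/l$, with equality for some $j<l$.

Chernoff's bound, on a grid whose side is a large multiple of $R$, shows that w.h.p.
$$c\,nt^l\le\#\{u:\|s_u-x\|\le t\}\le Cnt^l\qquad(x\in Q,\ C_0R\le t\le1).\tag{7}$$
In particular, a set of diameter $O(R)$ contains $O(\log n)$ points. Let $G(t)$ be the graph joining sample points at distance at most $t$.

**Lemma 6** *Fix $\kappa>0$. W.h.p., all components of $G(\kappa R)$ except one have diameter $O(R)$, and together they contain at most $n^{1-c}$ points.*

We call the large component the *mainland* and the others *islands*.

*Proof.* Tile $Q$ by cells of side $h=1/\lceil2\sqrt l/(\kappa R)\rceil$. Points in the same or adjacent cells are joined. Any given $j$ cells are all empty with probability at most $n^{-c'j}$. Fix an integer $N>1/c'$. By a union bound, w.h.p. no cube of side $2N(h+\kappa R)$ contains $N$ empty cells.

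Regard each empty cell as a box, and repeatedly replace two boxes within distance $\kappa R$ by their bounding box. A box formed from $j$ cells has sides at most $j(h+\kappa R)$. The first box formed from at least $N$ cells would be formed from fewer than $2N$, which we have excluded. So all final boxes have diameter $O(R)$.

The layer of cells surrounding a box within $Q$ meets no other box. It is connected because $l\ge2$ and the box does not touch two opposite facets of $Q$. Grid paths can therefore be routed around the boxes, and all points outside the boxes lie in one component. Every other component lies in a single box. The count follows from (7) and Markov's inequality for the number of empty cells. ∎

Fix any constant $\Delta$. Call a nonempty set of sample points *$t$-isolated* if it has diameter at most $\Delta R$ and is at distance more than $t$ from all other sample points.

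**Lemma 7** *Fix $\kappa\in(0,2]$ and $\alpha>0$.*

1. *The expected number of $\kappa R$-isolated sets is at most $n^{1-\kappa^l+o(1)}$ if $\kappa\le1$, and is $o(1)$ if $\kappa>1$.*
2. *If $\kappa^l(1+2^{-l-2})>1$, then w.h.p. none of them has diameter at least $\kappa R$.*
3. *If $\kappa\le1$ and $\alpha>1-\kappa^l$, then w.h.p. none of them contains two points within distance $n^{-(1+\alpha)/l}$.*

*Proof.* Put $t=\kappa R$. Cover $Q$ by a grid of tiles of side about $R$, and assign each isolated set to the tile of its first point. A tile receives $O(1)$ sets, since each is a union of some of the $O(1)$ nearby components of $G(t)$. Say that a tile has type $j$ if exactly $j$ facets of $Q$ lie within $(\Delta+2)R$ of it. There are $O(n^{1-j/l})$ such tiles, and $p\ge p_j-o(1)$ near them.

Let $I$ be an isolated set assigned to a tile of type $j$. Let $\tilde I$ be its orbit under reflection in the $j$ nearby facets, and let $\Phi$ be the corresponding $2^j$-to-one folding map. If $x\notin\tilde I$ is within distance $t$ of $\tilde I$, then $\Phi(x)$ lies in $Q$ and is not a sample point.

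The set of such $x$ contains two open half-balls of radius $t$, pointing outward from the ends of a diameter of $\tilde I$. If this diameter is at least $t$, we can add a third region. Take a point of $\tilde I$ that is extreme in a direction perpendicular to the diameter. An open quarter-ball of radius $t/2$ at this point avoids $\tilde I$ and fits in the slab between the half-balls. These disjoint regions have total volume $b\theta R^l$, where $b=\kappa^l$ in general and $b=\kappa^l(1+2^{-l-2})$ when the third is present.

Approximate the regions from inside by a grid of side about $\xi R$ that tiles $Q$ and is extended by reflection. This loses volume $O(\xi R^l)$. After folding, we obtain empty cells of total volume at least $2^{-j}(b-O(\xi))\theta R^l$. There are $O_\xi(1)$ possible families of cells per tile. Since $\xi$ is arbitrary, the expected number of sets is at most
$$\sum_{j=0}^ln^{1-j/l-be_j+o(1)}.$$
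This is at most $n^{1-b+o(1)}$ if $b\le1$, and is $o(1)$ if $b>1$. This proves the first two claims.

For the third, sum also over two sample points near the tile and within the stated distance, and require only the other $n-2$ points to avoid the cells. This multiplies the bound by $O(n^2R^ln^{-1-\alpha})=n^{-\alpha+o(1)}$. ∎

Lemmas 6 and 7 with $\kappa=2$ show that $G(2R)$ is connected w.h.p.

**Lemma 8** *Fix $\xi\in(0,1)$. W.h.p., for all $\sigma$ we have $\mu\le2ne^{-(1-\xi)\beta R^2}$, and any $u,v$ in the same component of $G(\kappa R)$ satisfy*
$$\|F(u)-F(v)\|^2\le2kn^4e^{-(1-\xi-\kappa^2)\beta R^2}.\tag{8}$$

*Proof.* Put $\xi'=\xi/4$ and take $j<l$ with $e_j=1-j/l$. In the relative interior of some face of codimension $j$, there is a patch near which $p\le(1+\xi')p_j$. Center $n^{1-j/l-o(1)}$ disjoint balls of radius $(1-\xi')R$ on this patch. Each has probability mass at most $(1-\xi')e_j\log n/n$.

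Consider the event that a given ball contains exactly two sample points, both within $\xi'R/2$ of its center. It has probability at least $n^{-(1-\xi')e_j-o(1)}$. By the multinomial formula, two such events have joint probability at most $1+o(1)$ times the product of their probabilities. The expected number of events tends to infinity, so Chebyshev's inequality gives at least $k$ of them w.h.p.

Each resulting pair has $\operatorname{cut}/\operatorname{vol}\le n\exp(-((1-2\xi')^2-\xi'^2)\beta R^2)$. Now (2) gives the bound on $\mu$.

Finally, $\sum_{u<v}A_{uv}\|F(u)-F(v)\|^2\le k\mu V\le k\mu n^2$. Cauchy–Schwarz along a path in $G(\kappa R)$ gives (8). ∎

### B.2 Part (a)

Choose $\eta>0$, depending only on $l$, so that
$$\alpha:=2l\eta\le\nu/14\qquad\text{and}\qquad(1-\eta)^l(1+2^{-l-2})>1.$$
Choose $c_1$ so that $\sigma\le c_1\sigma_*$ implies $\beta R^2\ge(20/\eta)\log n$. We work at $\sigma=\sigma_n$, with the mainland and islands of $G((1-\eta)R)$.

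Put $\ell=n^{-(1+\alpha)/l}$. Lemmas 6 and 7, with $\Delta$ large enough, give the following w.h.p.

- There are at most $n^\alpha$ islands, each with $O(\log n)$ points.
- Distinct islands are more than $3R$ apart, since otherwise their union would violate Lemma 7(2).
- No island contains two points within distance $\ell$.
- Since $G(2R)$ is connected, each island is within $2R$ of the mainland, and $d_u\ge e^{-4\beta R^2}$ for all $u$.

Lemma 8 with $\xi=\eta/2$ shows that $\mu\le n^{-3}$, and that $F$ varies by at most $n^{-2}$ on each component.

**Step 1: the mainland.** The number of pairs within distance $\ell$ has mean of order $n^{1-\alpha}$ and variance $O(n^2\ell^l+n^3\ell^{2l})=O(n^{1-\alpha})$. So w.h.p. $V\ge cn^{1-\alpha}e^{-\beta\ell^2}$. An island point has degree at most
$$C\log n\cdot e^{-\beta\ell^2}+ne^{-\beta R^2}=O(\log n)\,e^{-\beta\ell^2}.$$
Hence the islands have total $\pi$-mass at most $n^{-1+2\alpha+o(1)}$.

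For $i\ge2$, the function $f_i$ has mean zero and norm one, and is nearly constant on the mainland. Cauchy–Schwarz on the islands therefore gives
$$|f_i|\le\gamma:=n^{-1/2+\alpha+o(1)}\quad\text{on the mainland.}\tag{9}$$

**Step 2: different islands have different escape rates.** For an island $I$ with at least two points, let $\tilde q_I$ be its total affinity to the mainland divided by $\sum_{u,v\in I}A_{uv}$. Put $\delta=n^{-5\alpha}$. We claim that w.h.p. all distinct such islands satisfy
$$|\log\tilde q_I-\log\tilde q_{I'}|>\delta.\tag{10}$$

Fix an index set $I$ with $2\le|I|\le C\log n$. Define the mainland, the other islands and their rates from the points outside $I$ alone, taking the mainland to be the largest component. This agrees with the earlier definitions when $I$ is an island. Let $\mathcal B_I$ be the event that $I$ is $(1-\eta)R$-isolated, lies within $2R$ of the mainland, and violates (10) with another island, of which there are at most $n^\alpha$.

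Condition on the points outside $I$ and on the differences between points of $I$. Only a translation $x$ remains random. If $\mathcal B_I$ is possible, $x$ ranges over a box with sides at least $1/2$. Divide this box into cells with sides between $h/2$ and $h$, where $h=1/(\beta R)=o(R)$. By uniform continuity of $\log p$, the conditional density varies by a factor $e^{o(|I|)}=n^{o(1)}$ on each cell.

Consider a cell containing a position $x_0$ at which $\mathcal B_I$ holds. Throughout this cell, $I$ is $(1-2\eta)R$-isolated. The denominator of $\tilde q_I$ is constant, and the numerator has the form
$$g(x)=\sum_ze^{-\beta\|x+z\|^2},$$
with one term for each pair of a point of $I$ and a mainland point.

The terms with $\|x_0+z\|>3R$ sum to at most $n^2e^{-8\beta R^2}=o(g(x_0))$ throughout the cell. Each other term varies by a bounded factor, so $g\asymp g(x_0)$ on the cell. Every $x_0+z$ has a coordinate of absolute value at least $(1-\eta)R/\sqrt l$. So for some coordinate $j$, the terms with $\|x_0+z\|\le3R$ that are this large in coordinate $j$ carry a fixed fraction of $g(x_0)$. Since $\beta R^2\to\infty$, throughout the cell
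$$\partial_j^2g=\sum_z\big(4\beta^2(x+z)_j^2-2\beta\big)e^{-\beta\|x+z\|^2}\ge c\,g(x_0)/h^2.$$

A function on an interval with second derivative at least $a>0$ takes values in a given window of length $b$ on a set of measure $O(\sqrt{b/a})$. Each other island excludes a window of length $O(\delta g(x_0))$. Thus $\mathcal B_I$ occupies a fraction $O(n^\alpha\sqrt\delta)$ of the cell, and
$$\Pr(\mathcal B_I)\le n^{\alpha+o(1)}\sqrt\delta\;\Pr\big(I\text{ is }(1-2\eta)R\text{-isolated}\big).$$
By Lemma 7(1), the sum over $I$ is at most $n^{2\alpha+o(1)}\sqrt\delta=o(1)$. This proves (10).

**Step 3: each eigenfunction singles out at most one island.** Fix $2\le i\le k$ and put $\mu_i=1-\lambda_i$. For an island $I$, put $q_I=\operatorname{cut}(I)/\operatorname{vol}(I)$. Summing the eigenvector equation over $I$ gives
$$\sum_{u\in I,v\notin I}A_{uv}\big(f_i(u)-f_i(v)\big)=\mu_i\sum_{u\in I}d_uf_i(u).$$
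For $v$ on another island, $A_{uv}\le e^{-9\beta R^2}$ and $|f_i(v)|\le\pi_v^{-1/2}\le ne^{2\beta R^2}$. Also $\operatorname{cut}(I)\ge e^{-4\beta R^2}$. So the sum of $A_{uv}(1+|f_i(v)|)$ over these terms is at most $n^{-2}\operatorname{cut}(I)$. Using (9) and the near-constancy of $f_i$ on $I$, we obtain
$$|q_I-\mu_i|\,|f_i(u)|\le C\gamma\,(q_I+\mu_i)\qquad(u\in I).\tag{11}$$

Call $I$ *resonant* for $i$ if $|q_I-\mu_i|\le(\delta/10)(q_I+\mu_i)$. In that case $|\log(q_I/\mu_i)|\le\delta/4$ and $q_I\le n^{-2}$. A singleton has $q_I=1$, so a resonant island has at least two points, and $\tilde q_I=q_I(1+O(n^{-2}))$. By (10), at most one island is resonant for $i$. On all other islands, (11) gives $|f_i|\le C\gamma/\delta$.

**Step 4: the distortion.** Make each of the at most $k-1$ resonant islands a part, and put all remaining points in one part. Use one row from each part as its center, choosing a mainland row for the last. By (1), the cost is at most
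$$4n\cdot n^{-4}+n^{\alpha+o(1)}(\gamma/\delta)^2=n^{-1+13\alpha+o(1)}\le n^{-1+\nu}.$$
Refining to exactly $k$ parts and moving the centers to the means cannot increase the cost. So the optimal partition is tight.

All rows outside the resonant islands are within $o(1)$ of each other. By Lemma 1, they belong to one part of the optimal partition. The resonant islands contain $O(\log n)$ points, which proves (a). ∎

### B.3 Parts (b) and (c)

Define $\sigma_1$ by $\sigma_1^l=n^{-1+2\nu}$, and note that $\sigma_1/R\to\infty$. The arguments below use only finitely many events from B.1, none of which depends on $\sigma$. They therefore hold for all bandwidths simultaneously.

**Case 1: $\sigma\ge\sigma_1$.** We show that no partition is tight. Put $\bar\sigma=\min(\sigma,1)$ and $S=n\min(\sigma^l,\sigma^{-2})$. Summing (7) over annuli when $\sigma\le1$, and bounding each term directly otherwise, gives
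$$d_u\asymp n\bar\sigma^l,\qquad\sup_{x\in Q}\sum_v\big\|\nabla_xe^{-\beta\|x-s_v\|^2}\big\|\le CS/\bar\sigma.\tag{12}$$
We first claim that
$$\lambda_2d_u+1\ge cS\quad\text{for all }u.\tag{13}$$
Let $g_u=s_{u1}-t$, with $t\in[0,1]$ chosen so that $\sum_ud_ug_u=0$. By (7), $\sum_ug_u^2\asymp n$.

For $\sigma\le1$, (7) also gives $\sum_vA_{uv}w_{uv}\le Cn\sigma^{l+2}$. The Rayleigh quotient of $g$ then yields $1-\lambda_2\le C\sigma^2$. This proves (13) when $\sigma$ is below a small constant.

Above that constant, the numbers $\omega_u=e^{-\beta\|s_u\|^2}$ are bounded below. We have $(A+I)_{uv}=\omega_u\omega_v\exp(s_u^Ts_v/\sigma^2)$, and every term of the exponential series is positive semidefinite. Keeping the constant term and the first coordinate of the linear term, and applying Cauchy–Schwarz,
$$g^T(A+I)g\ge\Big(\sum_u\omega_ug_u\Big)^2+\sigma^{-2}\Big(\sum_u\omega_ug_us_{u1}\Big)^2\ge\frac{(\sum_u\omega_ug_u^2)^2}{1+\sigma^2}\ge\frac{cn^2}{\sigma^2}.$$
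With $\bar d=\sum_ud_ug_u^2/\sum_ug_u^2$, the variational principle gives $\lambda_2\bar d+1\ge cn\sigma^{-2}$. The ratio $d_u/\bar d$ lies in $[e^{-\beta l},e^{\beta l}]$. Hence
$$\lambda_2d_u+1=\frac{d_u}{\bar d}(\lambda_2\bar d+1)+1-\frac{d_u}{\bar d}\ge(cn-C)\sigma^{-2},$$
which completes the proof of (13).

Now let $M=\max_u|f_2(u)|\ge1$. The eigenvector equation can be written as
$$(\lambda_2d_u+1)f_2(u)=\sum_ve^{-\beta w_{uv}}f_2(v),\qquad d_u+1=\sum_ve^{-\beta w_{uv}},$$
where the sums include $v=u$. Subtracting the equations at two points, and using (12) and (13), gives
$$|f_2(u)-f_2(v)|\le CM\|s_u-s_v\|/\bar\sigma.\tag{14}$$

So $f_2$ changes by $o(M)$ along each edge of the connected graph $G(2R)$. It attains absolute value $M$ and changes sign. There are therefore $k+1$ sample points whose values differ pairwise by at least $M/(2k)$. By (14), we can surround them by balls of radius $c\bar\sigma$ so that values in different balls differ by at least $M/(4k)$.

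Each ball contains at least $cn\bar\sigma^l$ points. Since $\sum_u\|X_u\|^2=k$ and $\pi_u\asymp1/n$, each ball contains a point with
$$y_{u1}=\sqrt{\pi_u}/\|X_u\|\ge c\bar\sigma^{l/2}.$$
Two of these $k+1$ points, say $u$ and $v$, lie in the same part, so $\|y_u-y_v\|\le2\sqrt J$. As $f_2(u)=y_{u2}/y_{u1}$,
$$c\bar\sigma^{l/2}\frac M{4k}\le y_{u1}|f_2(u)-f_2(v)|=\big|(y_{u2}-y_{v2})-f_2(v)(y_{u1}-y_{v1})\big|\le4M\sqrt J.$$
Thus $J\ge c\bar\sigma^l\ge cn^{-1+2\nu}$, and the partition is not tight.

**Case 2: $\sigma<\sigma_1$ and $\kappa^2\beta R^2\le\nu\log n$, for a fixed $\kappa>0$.** We show that a tight partition cuts no edge of $G(\kappa R)$.

Degrees increase with $\sigma$, so (12) gives $d_u\le Cn^{2\nu}$. Each edge of $G(\kappa R)$ has $A_{uv}\ge n^{-\nu}$, and hence $L_{uv}\ge cn^{-3\nu}$.

Divide $Q$ into $k$ equal parallel slabs. Each contains at least $cn$ mainland points, so its degrees sum to at least $cn^{1-\nu}$. To bound its cut, note that pairs farther apart than $\sigma_1\log n$ have total affinity $o(1)$. By (7), $O(n\sigma_1\log n)$ points lie within that distance of a dividing wall. Since $\sigma_1\le n^{-7\nu}$, each cut is at most $n^{1-5\nu+o(1)}$. Now (2) gives $\mu\le n^{-4\nu+o(1)}$.

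For a tight partition, the right side of (3) is therefore $o(n^{-3\nu})$. So no edge of $G(\kappa R)$ is cut.

**Case 3: $\beta R^2\ge20\log n$.** Take $\kappa^2=\nu/20$ and $\xi=1/4$ in (8). By (1), all rows on the mainland of $G(\kappa R)$ are within $o(1)$ of each other. By Lemma 1, a tight partition puts them in one part.

**Conclusion.** With $\kappa^2=\nu/20$, the three cases cover every $\sigma>0$. So every tight partition keeps the mainland of $G(\kappa R)$ together, and Lemma 6 gives (b).

For (c), choose $c_2$ so that $\sigma\ge c_2\sigma_*$ implies $4\beta R^2\le\nu\log n$. Then either Case 1 applies, or Case 2 applies with $\kappa=2$. Since $G(2R)$ is connected and $k\ge2$, neither case allows a tight partition. ∎
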